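# ON SOLVING TOO ACCURATELY IN RETROSPECTIVE-APPROXIMATION ALGORITHMS WITH ROUGH SAMPLE PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective Approximation (RA) solves a sequence of sample-path problems, the $k$th with sample size $m_k$ and error tolerance $\varepsilon_k$. Existing theory treats a small tolerance as expensive but harmless. We show that it can be harmful when sample paths are *rough*, meaning that the variance of a short increment is proportional to its length. We analyze the one-dimensional bracketing procedure of Pasupathy (2006) for a smooth, strongly convex objective and geometrically growing sample sizes. (i) With Brownian noise and $\varepsilon_k=O(m_k^{-1/3})$, the procedure converges to the minimizer if and only if $\sum_k\min(1,m_k\varepsilon_k)^{\log 2/\log c}=\infty$, where $c$ is its step-size multiplier. (ii) Under moment and covariance conditions that allow jumps, a tolerance proportional to $m_k^{-a}$ with $1/3<a<1$ gives root mean squared error of exact order $m_k^{-(1-a)/2}$. Only a fraction $(1-a)/2$ of the iterations make progress, so with the customary $a=1/2$, three iterations in four stall. (iii) Under the same conditions, $a=1/5$ attains the minimax rate $m_k^{-2/5}$.

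## 1 INTRODUCTION AND PROBLEM STATEMENT

An RA algorithm replaces an unknown objective by a sample average, locates a local minimizer of that average to within a tolerance, and starts again from its current estimate with a larger sample. Pasupathy (2006) studies how to choose the tolerances. When each sample path has a unique minimum, he finds that tolerances finer than the statistical error add work without changing the convergence rate, and he recommends $\varepsilon_k\propto m_k^{-1/2}$. He also gives a one-dimensional procedure that walks downhill with growing steps and then bisects a three-point bracket.

Many simulation responses contain jumps, such as a penalty for missing a deadline. Their averages have three-point brackets almost everywhere on fine scales, so a search with a fine tolerance can terminate almost where it began. On the other hand, RA draws a new sample at every iteration, and its growing steps may carry it past the noise. We determine how these effects balance. The problem is as follows.

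**Given:** An oracle that evaluates independent and identically distributed (i.i.d.) copies of a jointly measurable random function $Y:\mathbb R\to\mathbb R$, with each copy available at any number of design points.

**Find:** The minimizer $x^*$ of $G=\mathrm E Y$.

For an interval $I$ of length $|I|$, let $D(I)$ be the increment of $Y-G$ over $I$. We assume the following throughout.

**A.1** $G''$ is Lipschitz and $G''\ge\mu>0$. We write $H=G''(x^*)$.

**A.2** For every $q\ge2$ there is $K_q$ such that $\mathrm E|D(I)|^q\le K_q|I|$ whenever $|I|\le1$.

**A.3** Uniformly over intervals in some neighborhood of $x^*$,
$$\mathrm{Cov}(D(I),D(J))=\int_{I\cap J}\sigma^2(x)\,dx+O(|I||J|),$$
where $\sigma^2(\cdot)$ is continuous and $\sigma=\sigma(x^*)>0$.

**A.4** The sample sizes satisfy $m_k=m_0r^k+O(1)$ with $m_0>0$ and $r>1$. Different iterations use independent copies of $Y$, and the tolerances are deterministic.

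Assumptions A.2 and A.3 hold if $Y$ is a deterministic function plus $V\,1\{\xi>x\}$, where $V$ is bounded, nonzero and independent of $\xi$, and $\xi$ has a bounded continuous density that is positive at $x^*$. For instance, $Y(x)=x^2/2+1\{\xi>x\}$ with $\xi$ standard normal satisfies A.1–A.3. Assumptions A.2 and A.3 also hold for *Brownian noise*, $Y=G+\sigma W$, with $W$ a two-sided standard Brownian motion. The rule $m_{k+1}=\lceil1.1m_k\rceil$ satisfies A.4.

We ask three questions about Pasupathy's procedure.

(i) Can a tolerance sequence be so fine that convergence fails?

(ii) How does the error depend on a fine tolerance when the procedure does converge?

(iii) Which tolerance should be used?

Section 4 answers the first question for Brownian noise, and Section 5 answers the other two under A.1–A.4. For $\varepsilon_k=\kappa m_k^{-a}$, the results are as follows.

| Exponent | Behavior of the estimated solution |
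|---|---|
| $0<a\le1/3$ | Root mean squared error $O(m_k^{-2a}+m_k^{-(1-a)/2})$ |
| $1/3<a<1$ | Root mean squared error of exact order $m_k^{-(1-a)/2}$ |
| $a=1$, Brownian noise | Converges to $x^*$ with probability one (w.p.1) |
| $a>1$, Brownian noise | Converges w.p.1 to a point other than $x^*$ |

## 2 LITERATURE REVIEW

### 2.1 Retrospective Approximation

Chen and Schmeiser (2001) introduced RA for root finding. Pasupathy (2006, 2010) related the tolerance to the sample size, and Newton et al. (2021) treat smooth problems with an adaptive stopping rule. These analyses work in settings where an accurate solution of the sample-path problem is a good estimate of $x^*$.

Local minimizers of nonsmooth sample averages need not have that property. Tian and Royset (2025) construct local minimizers that converge to a nonstationary point, and Wang, Díaz, and Jiang (2026) show that a benign objective need not have benign sample averages. Such results establish that bad solutions exist. Our question is how often a specific warm-started algorithm returns them, and with what cumulative effect.

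### 2.2 Optimization with Rough Sample Paths

The global minimizer of a rough sample average typically has error of order $m^{-1/3}$ (Chernoff 1964, Kim and Pollard 1990). Calvin, Hefter, and Herzwurm (2017) and Starr and Wu (2023) study searches on a single Brownian path.

It is well known that a finite-difference interval should not be too short. With suitable intervals and common random numbers, stochastic approximation attains the rate $n^{-2/5}$ with budget $n$ (L'Ecuyer and Yin 1998). This is also the minimax rate in mode estimation (Hasminskii 1979), and we do not claim the exponent as new. Adaptive trust-region methods tie the sample size to the step length so that comparisons stay reliable (Ha, Shashaani, and Pasupathy 2024).

Our main results, Theorems 1 and 2, concern the opposite regime, in which the first comparisons of each iteration remain unreliable. We know of no earlier convergence criterion or exact rate for RA in that regime. Lemma 3 adapts the strategy of Pemantle (1990) for excluding convergence to an unstable point.

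## 3 THE PROCEDURE AND ITS BEHAVIOR IN ONE ITERATION

### 3.1 Procedure Listing

The following restates Section 5.3 of Pasupathy (2006), with the bracket sorted when the search moves left.

**Given:** A starting point $x$, the average $\overline y$ of $m$ copies of $Y$, a tolerance $\varepsilon$, and a step-size multiplier $c>1$.

1. If $\overline y(x+\varepsilon)\le\overline y(x)$, face right from $x+\varepsilon$. Otherwise face left from $x$.
2. Take steps of lengths $c\varepsilon,c^2\varepsilon,\ldots$ until one fails to decrease $\overline y$ strictly. The last three points form a *bracket*: $x_-<x_0<x_+$ with $\overline y(x_0)\le\min\{\overline y(x_-),\overline y(x_+)\}$. We call $[x_-,x_0]$ and $[x_0,x_+]$ its *gaps*.
3. Repeat the following pass until $x_+-x_-\le\varepsilon$. Bisect the right gap and update, then bisect the left gap and update. A midpoint whose value is at most $\overline y(x_0)$ becomes the middle point, with the ends of its gap as outer points. Any other midpoint replaces the outer point on its side.
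4. Return the minimizer $X$ of the parabola through the three points, or $X=x_-$ if their values are equal.

Iteration $k$ starts at $\overline X_{k-1}$, with $\overline X_0$ fixed, and returns the retrospective solution $X_k$. The estimated solution is $\overline X_k=\sum_{j\le k}m_jX_j/\sum_{j\le k}m_j$.

Call $[x,x+\varepsilon]$ *leg* 0. On either side of it, leg $j\ge1$ is the interval covered by the step of length $c^j\varepsilon$. The legs tile $\mathbb R$. Let $T\ge1$ be the index of the leg at which Step 2 stops. On a distant leg $I$, the outward increase of $G$ is at least of order $|I|^2$, while $\|D(I)\|_2=O(|I|)$. Hence $T<\infty$ w.p.1.

Below, $C$ denotes a constant that may change from line to line but does not depend on $x$, $m$ or $\varepsilon$. Since $X$ lies in leg $T-1$ or leg $T$,
$$|X-x|\le Cc^T\varepsilon,\qquad\text{and}\qquad |X-x|\ge c^{T-2}\varepsilon\ \text{ if }T\ge3. \tag{1}$$

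### 3.2 Stalling and Escaping

Fix $\kappa>0$, suppose that $\varepsilon\le\kappa$, and put
$$h=\max\{\varepsilon,\kappa m^{-1/3}\},\qquad \theta=\log2/\log c.$$
We say that the iteration *escapes*, and set $B=1$, if $c^T\varepsilon\ge h$. Otherwise it *stalls* and $B=0$. Thus $B=1\{T\ge n^*\}$, where $n^*$ is the least $n\ge1$ with $c^n\varepsilon\ge h$. Legs with index below $n^*$ lie within $Ch$ of $x$, and $2^{-n^*}\le(\varepsilon/h)^\theta$.

Lemma 1 says that, up to an error of order $h$, an iteration returns either its starting point or the true solution.

**Lemma 1** *For every starting point $x$,*
$$X-x^*=(1-B)(x-x^*)+\zeta,$$
*where $|\zeta|\le Ch$ if $B=0$, and $\|\zeta\|_q\le C_qh$ for every $q\ge2$.*

**Proof:** The case $B=0$ follows from (1).

A pass of Step 3 turns gap lengths $(l,l')$ into one of
$$(l/2,l'/2),\quad(l/2,l/2),\quad(l'/4,l'/2),\quad(l'/4,l'/4).$$
So the ratio of the longer gap to the shorter never exceeds $\max(c,2)$. Each pass at least halves the longer gap, and it shrinks the width by at most a bounded factor. Moreover, every gap is a dyadic subinterval of a leg.

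If $B=1$, the initial bracket is wider than $h$. The first bracket of width at most $h$ therefore has both gaps in the family $\mathcal I$ of dyadic subintervals of legs with lengths in $[h/C,h]$. This bracket contains $X$.

The family $\mathcal I$ is deterministic and has bounded overlap. Put $\rho(I)=1+\mathrm{dist}(I,x^*)/h$. For each integer $i$, at most $C$ members have $\rho(I)\in[i,i+1)$. Let $D_m(I)$ be the increment of $\overline y-G$ over $I$. Since $mh\ge\kappa$, Rosenthal's inequality and A.2 give $\|D_m(I)\|_q\le C_q\sqrt{h/m}$ on $\mathcal I$. Hence
$$\Xi=\sup_{I\in\mathcal I}\frac{|D_m(I)|}{\sqrt{\rho(I)h/m}}\quad\text{satisfies}\quad \mathrm E\,\Xi^q\le C_q\sum_{I\in\mathcal I}\rho(I)^{-q/2}\le C_q' \tag{2}$$
for every $q>2$.

Consider the bracket just described, and suppose that $x_0\ge x^*$; the other case is symmetric. Either its left gap $I$ contains $x^*$, or $I$ lies to the right of $x^*$. In the second case, $\overline y$ has a nonpositive increment over $I$, so
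$$\mu\,\mathrm{dist}(I,x^*)\,|I|\le|D_m(I)|.$$
Since $mh^3\ge\kappa^3$, in both cases $\rho(I)\le1+C\Xi\sqrt{\rho(I)}$. Thus both gaps satisfy
$$\rho(I)\le C(1+\Xi^2). \tag{3}$$
It follows that $|X-x^*|\le Ch(1+\Xi^2)$. □

### 3.3 The Probability of Escape

Let $\Phi$ be the standard normal distribution function, and define
$$p(u)=\prod_{j=0}^\infty\Phi(uc^{j/2}),\qquad s=\frac{\sigma}{H\sqrt{m\varepsilon}}.$$
The function $p$ increases continuously from $p(0)=0$ to $p(\infty)=1$, and it has a positive derivative on $(0,\infty)$. For $0<u\le1$,
$$p(u)\ge u^{2\theta}/C,\qquad \prod_{j<n}\Phi(uc^{j/2})\le C(2^{-n}+u^{2\theta}). \tag{4}$$
To see this, note that $2\log_c(1/u)+O(1)$ factors have $uc^{j/2}\le1$. Each of these equals $\frac12(1+O(uc^{j/2}))$, and the corrections have bounded sum. The product of the remaining factors lies between a positive constant and 1.

**Lemma 2** *Let $\varepsilon=\kappa m^{-a}$ with $1/3<a<1$, let $\beta=(1-a)/2$, and fix $\gamma\in(\beta,1/3)$. Then, as $m\to\infty$,*

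*(a) $\sup_x\big|\Pr(B=1)-p(|x-x^*|/s)\big|\to0$;*

*(b) there is $\eta>0$ such that, uniformly over $|x-x^*|\le m^{-\gamma}$, we have $\Pr(T\ge n)\le C2^{-n}+Cm^{-\eta}$ for all $n$, and $\Pr(T\ge n)\to2^{1-n}$ for each fixed $n$.*

**Proof:** We use the following bound of Bentkus (2003). For $m$ i.i.d. centered vectors $Z_i\in\mathbb R^n$ with identity covariance, the probability that $m^{-1/2}\sum Z_i$ lies in a convex set differs from its Gaussian value by at most $400\,n^{1/4}\mathrm E|Z_1|^3/\sqrt m$.

Fix $0<\eta_0<\min(\gamma-\beta,a-\gamma)$. Take $x$ near $x^*$ and $n$ with $c^n\le m^{\eta_0}$. Standardize the increments of $Y$ over legs $0,\ldots,n-1$ in one direction. By A.2 and A.3, their third absolute moments are $O(\varepsilon^{-1/2})$ and their correlations are $O(c^n\varepsilon)$.

After whitening, Bentkus's bound gives an error of $O(n^{7/4}(m\varepsilon)^{-1/2})$. Replacing the Gaussian correlation matrix by the identity adds $O(nc^n\varepsilon)$, by Pinsker's inequality. Therefore, for some $\eta>0$,
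$$\Pr(\text{the search takes this direction and }T\ge n)=\prod_{j<n}\Phi(t_j)+O(m^{-\eta}), \tag{5}$$
where $t_j$ is the mean decrease of $\overline y$ along leg $j$ divided by its standard deviation.

If $|x-x^*|\le m^{-\gamma}$, then $|t_j|\le Cm^{-\gamma+\beta+\eta_0/2}$, and the product in (5) is $2^{-n}(1+o(1))$. This proves (b) for $c^n\le m^{\eta_0}$. Larger $n$ follow by monotonicity, after decreasing $\eta$ if necessary.

For (a), it suffices to consider sequences along which $u_m=|x-x^*|/s\to u\in[0,\infty]$. Suppose first that $u<\infty$, and fix $n$. Since $\varepsilon=o(s)$, we have $t_j\to uc^{j/2}$ in the direction of $x^*$ and $t_j\to-uc^{j/2}$ in the other direction. As $n^*\to\infty$, (5) gives
$$\limsup\Pr(B=1)\le\prod_{j<n}\Phi(uc^{j/2})+2^{-n}.$$
Letting $n\to\infty$ gives the upper bound $p(u)$, which settles the case $u=0$.

If $u>0$, then $h=o(|x-x^*|)$, so $|G'|\ge\mu|x-x^*|/2$ on all legs with index below $n^*$. By Chebyshev's inequality, such a leg $j$ fails to be downhill toward $x^*$ with probability at most $C/(u_m^2c^j)$. For finite $u$, sum this bound over $j\ge n$, use (5) for $j<n$, and let $n\to\infty$. For $u=\infty$, sum over all $j$. In both cases $\liminf\Pr(B=1)\ge p(u)$. □

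So $s$ is the distance from $x^*$ within which the search is likely to stall. It grows as the tolerance shrinks.

## 4 CONDITIONS FOR CONVERGENCE

Write $e_k=\overline X_k-x^*$ and $w_k=m_k/\sum_{j\le k}m_j$. Let $\mathcal F_k$ be the history through iteration $k$, and attach the subscript $k$ to the quantities of Section 3. Assumption A.4 gives $1-w_k=r^{-1}+O(kr^{-k})$, and Lemma 1 gives
$$e_k=(1-w_kB_k)e_{k-1}+w_k\zeta_k. \tag{6}$$

Stalled iterations still move the estimate slightly. We first show that these small moves cannot deliver it to $x^*$ by accident.

**Lemma 3** *Assume that $\varepsilon_km_k^b\to0$ for some $b>0$. Assume also that there are numbers $z_k>0$ and a summable sequence $\{\pi_k\}$ such that, on $\{|e_{k-1}|\le z_k\}$,*

*(i) $\Pr(T_k\ge n\mid\mathcal F_{k-1})\le C2^{-n}+\pi_k$ for all $n$ and all large $k$;*

*(ii) for each fixed $n$, $\Pr(T_k\ge n\mid\mathcal F_{k-1})\ge2^{-n}$ for all large $k$.*

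*Then $\Pr(e_k\to0\text{ and }|e_{k-1}|\le z_k\text{ for all large }k)=0$.*

**Proof:** Fix $K$, and let $A$ be the event that $e_k\to0$ and $|e_{k-1}|\le z_k$ for all $k\ge K$.

Infinitely many indices $k$ satisfy $\varepsilon_jm_j^b\le\varepsilon_km_k^b$ for all $j\ge k$. Take a large one, so that $\varepsilon_j\le C\varepsilon_kr^{-b(j-k)}$ for $j\ge k$. Put
$$n_j=n_0+\left\lfloor\tfrac12b(j-k)\log_cr\right\rfloor,\qquad j\ge k.$$
Choose $n_0$, independently of $k$, so that $\sum_{j\ge k}(C2^{-n_j}+\pi_j)\le1/2$ for large $k$.

Let $i\in\{k-1,k\}$. By (1), there is a constant $R$, independent of $k$, such that
$$T_j<n_j\text{ for all }j>i\quad\Longrightarrow\quad\sum_{j>i}|e_j-e_{j-1}|\le R\varepsilon_k.$$
If $|e_i|>R\varepsilon_k$, then $A$ requires some $j>i$ with $|e_{j-1}|\le z_j$ and $T_j\ge n_j$. By (i),
$$\Pr(A\mid\mathcal F_i)\le1/2\quad\text{on }\{|e_i|>R\varepsilon_k\}. \tag{7}$$

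Now suppose that $|e_{k-1}|\le\min(R\varepsilon_k,z_k)$. Fix $n\ge3$ with $c^{n-2}\inf_jw_j>2R$. If $T_k\ge n$, then (1) gives $|e_k|>R\varepsilon_k$. By (ii) and (7), $\Pr(A\mid\mathcal F_{k-1})\le1-2^{-n-1}$.

The same bound holds if $|e_{k-1}|>R\varepsilon_k$, by (7), and it is trivial if $|e_{k-1}|>z_k$. It thus holds w.p.1 for infinitely many $k$. Lévy's zero-one law gives $\Pr(A)=0$. □

**Theorem 1** *Assume that*

*(i) A.1 and A.4 hold and the noise is Brownian;*

*(ii) $0<\varepsilon_k\le\kappa m_k^{-1/3}$ for all $k$.*

*Then $\overline X_k$ converges w.p.1 to a finite limit $\overline X_\infty$. With $S=\sum_k\min(1,m_k\varepsilon_k)^\theta$,*

*(a) $S=\infty$ implies $\overline X_\infty=x^*$ w.p.1;*

*(b) $S<\infty$ implies $\overline X_\infty\ne x^*$ and $X_k\to\overline X_\infty$ w.p.1.*

**Proof:** Since $\sum h_k<\infty$, Lemma 1 gives $\sum|\zeta_k|<\infty$ w.p.1. By (6), $e_k\to0$ if there are infinitely many escapes, and $e_k$ converges if there are finitely many.

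Increments over different legs are now independent and Gaussian, so (5) holds without its error term.

(a) Suppose that $|e_{k-1}|\ge\delta>0$ and that $k$ is large. Toward $x^*$, we have $t_j\ge\mu\delta\sqrt{m_k\varepsilon_k}\,c^{j/2}/(2\sigma)$ for $j<n_k^*$. By (4),
$$\Pr(B_k=1\mid\mathcal F_{k-1})\ge C_\delta^{-1}\min(1,m_k\varepsilon_k)^\theta.$$
On $\{\overline X_\infty\ne x^*\}$, these probabilities have infinite sum. The conditional Borel–Cantelli lemma then gives infinitely many escapes, which forces $e_k\to0$. So this event has probability zero.

(b) Here $m_k\varepsilon_k\to0$. If $|e_{k-1}|\le1$, then $|t_j|\le C\sqrt{m_k\varepsilon_k}\,c^{j/2}$ in both directions for $j<n_k^*$. By (4),
$$\Pr(T_k\ge n\mid\mathcal F_{k-1})\le C2^{-n}+C(m_k\varepsilon_k)^\theta$$
for $n\le n_k^*$. The bound extends to all $n$ because $2^{-n_k^*}\le C(m_k\varepsilon_k)^\theta$. For fixed $n$, the probability tends uniformly to $2^{1-n}$.

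Lemma 3, with $b=1$ and $z_k=1$, gives $\overline X_\infty\ne x^*$ w.p.1. There are then only finitely many escapes, so $X_k-\overline X_{k-1}\to0$. □

The step-size multiplier can therefore decide whether the algorithm is consistent. With $\varepsilon_k=1/(km_k)$, the procedure finds $x^*$ if and only if $c\ge2$. Doubling the steps succeeds w.p.1, while expanding them by the golden ratio fails w.p.1.

In case (b), the sample paths are continuous and converge uniformly on compact sets, and every $X_k$ is within $\varepsilon_k$ of a local minimizer. These are the properties on which the convergence statement in Theorem 2 of Pasupathy (2006) rests. They are not sufficient, even for the procedure proposed there.

## 5 CHOOSING THE ERROR-TOLERANCE SEQUENCE

We now return to general responses satisfying A.1–A.3.

### 5.1 Fine Tolerances

Each escape divides the error by about $r$, while each iteration divides $s_k=\sigma/(H\sqrt{m_k\varepsilon_k})$ by about $r^\beta$. Escapes are likely when the error is much larger than $s_k$ and unlikely when it is much smaller. Theorem 2 shows that this feedback locks the error to $s_k$.

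**Theorem 2** *Assume that*

*(i) A.1–A.4 hold;*

*(ii) $\varepsilon_k=\kappa m_k^{-a}$ with $1/3<a<1$.*

*Let $\beta=(1-a)/2$, let $u^*$ be the root of $p(u)=\beta$, and let $N_k$ count the escapes in the first $k$ iterations. Then*

*(a) w.p.1, $N_k=\beta k+O(\log k)$, and $r^{N_k}(\overline X_k-x^*)$ converges to a finite nonzero limit;*

*(b) there is $C_0$, depending only on $a$ and $c$, such that for every $t>0$,*
$$\limsup_{k\to\infty}\Pr\left(\left|\log\frac{|\overline X_{k-1}-x^*|}{u^*s_k}\right|>t\right)\le\frac{C_0(\log r+\log^2r)}{t^2};$$

*(c) both $\mathrm E(\overline X_k-x^*)^2$ and $\mathrm E(X_k-x^*)^2$ are of exact order $1/(m_k\varepsilon_k)$.*

**Proof:** *Step 1: the additive term in (6) becomes negligible.* Choose $\beta<\gamma<\gamma'<1/3$ and put $z_k=m_k^{-\gamma}$. Call iteration $k$ *close* if $|e_{k-1}|\le z_k$. The following statements hold w.p.1.

- Eventually $|\zeta_k|\le m_k^{-\gamma'}$, by Lemma 1 and the Borel–Cantelli lemma.
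- Only finitely many close iterations escape, since Lemma 2(b) with $n=n_k^*$ gives summable probabilities.
- Infinitely many iterations are not close, by Lemmas 2(b) and 3 and the fact that $z_k\to0$.

For large $k$, let $i\le k$ be the last iteration that is not close. Iterations $i+1,\ldots,k$ stall, so (6) gives
$$|e_k|\ge(1-w_i)z_i-\sum_{j\ge i}m_j^{-\gamma'}\ge\frac{z_i}{2r}\ge\frac{z_k}{2r}.$$
Dividing (6) by $e_{k-1}$, we obtain w.p.1
$$e_k/e_{k-1}=r^{-B_k}\left(1+O(kr^{-k}+m_k^{\gamma-\gamma'})\right). \tag{8}$$
The error terms are summable, so $r^{N_k}e_k$ has a finite nonzero limit.

*Step 2: a drift inequality.* Put $\Delta=\log r$ and $v_k=\log(|e_{k-1}|/(u^*s_k))$. By (8) and Lemma 2(a),
$$v_{k+1}=v_k+\Delta(\beta-B_k)+o(1)\ \text{ w.p.1},\qquad \Pr(B_k=1\mid\mathcal F_{k-1})=p(u^*e^{v_k})+o(1), \tag{9}$$
where the second error has a deterministic bound tending to zero.

Choose $c_1\in(0,1]$, depending only on $a$ and $c$, such that
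$$\mathrm{sign}(v)\,\big(p(u^*e^v)-\beta\big)\ge c_1\min(1,|v|)\quad\text{for all }v.$$
Let $\lambda=\min\{1,c_1/(2\Delta)\}$, $d=\lambda\Delta$, and $f(v)=\cosh(\lambda v)-1$. Then $d\le c_1/2$ and
$$f(v)=|\sinh\lambda v|\tanh(\lambda|v|/2)\le|\sinh\lambda v|\min(1,|v|).$$
If $B$ is Bernoulli with mean $p(u^*e^v)$, Taylor's formula therefore gives
$$\mathrm Ef(v+\Delta(\beta-B))\le f(v)-c_1d\,f(v)+d^2(f(v)+1)\le(1-c_1d/2)f(v)+d^2.$$
Perturbing the step and the Bernoulli mean by at most $\delta$ adds $O(\delta)(f(v)+1)$. Fix $\delta$ so small that the perturbed expectation is at most $(1-c_1d/4)f(v)+2d^2$.

For large $K$, let $\Omega_{K,k}$ be the event that $e_{K-1}\ne0$ and that the first error in (9) is at most $\delta$ in absolute value at indices $K,\ldots,k-1$. Induction gives, on $\{e_{K-1}\ne0\}$,
$$\mathrm E\big[f(v_k)1_{\Omega_{K,k}}\mid\mathcal F_{K-1}\big]\le(1-c_1d/4)^{k-K}f(v_K)+8d/c_1. \tag{10}$$
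By Step 1, $\Pr(\bigcap_k\Omega_{K,k})\to1$ as $K\to\infty$. Apply Markov's inequality conditionally, let $k\to\infty$, and then let $K\to\infty$. This yields
$$\limsup_k\Pr(|v_k|>t)\le\frac{8d}{c_1f(t)}\le\frac{16\Delta}{c_1\lambda t^2},$$
which proves (b).

By (10) and the Borel–Cantelli lemma, $f(v_k)\le k^2$ eventually w.p.1, so $v_k=O(\log k)$. Since $\log|e_k|=-N_k\Delta+O(1)$ and $\log s_k=-\beta k\Delta+O(1)$, part (a) follows.

*Step 3: mean squared errors.* Choose $\varrho\in(r^{-1},r^{-\beta})$. By Lemma 2(a), there is $u_0$ such that, for large $k$,
$$\mathrm E[(1-w_kB_k)^2\mid\mathcal F_{k-1}]\le\varrho^2\quad\text{whenever }|e_{k-1}|\ge u_0s_k.$$
Then (6) gives
$$\|e_k\|_2\le\varrho\|e_{k-1}\|_2+u_0s_k+Ch_k.$$
As $h_k=o(s_k)$ and $s_k/s_{k-1}\to r^{-\beta}>\varrho$, we obtain $\|e_k\|_2=O(s_k)$. Lemma 1 gives the same bound for $X_k-x^*$.

By (b), there are $0<u_1<u_2$ such that $|e_{k-1}|/s_k\in[u_1,u_2]$ with probability at least $1/2$ for large $k$. This gives the lower bound for $\overline X_k$. On that event, iteration $k$ stalls with conditional probability at least $(1-p(u_2))/2$, and then $|X_k-x^*|\ge u_1s_k-Ch_k$. This gives the lower bound for $X_k$. □

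With $\varepsilon_k\propto m_k^{-1/2}$, the error is of order $m_k^{-1/4}$, and in the long run exactly one iteration in four escapes. Changing $c$, $r$ or $\kappa$ alters neither conclusion.

The error also behaves differently from ordinary sampling error. By (a), the estimate eventually stays on one side of $x^*$. By (b), the magnitude of the error is nearly deterministic when $r$ is close to 1. For $c=2$ and $a=1/2$, it is then about $0.35\,s_k$.

### 5.2 Coarse Tolerances

When the tolerance is coarse, every iteration escapes and the parabola in Step 4 smooths the noise.

**Theorem 3** *Assume that*

*(i) A.1–A.4 hold;*

*(ii) $\varepsilon_k=\kappa m_k^{-a}$ with $0<a\le1/3$.*

*Then*

*(a) $\|X_k-x^*\|_2$ and $\|\overline X_k-x^*\|_2$ are $O(\varepsilon_k^2+(m_k\varepsilon_k)^{-1/2})$;*

*(b) the expected number of simulation calls through iteration $k$ is $O(m_k)$.*

**Proof:** Here $h=\varepsilon$ and $B=1$, so (2) and (3) apply to the final bracket. Let $q_1<q_2$ be the midpoints of its gaps, and let $g_1\le0\le g_2$ be the secant slopes of $\overline y$ over them. Since $G''$ is Lipschitz,
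$$|g_i-G'(q_i)|\le\mathcal E:=C\varepsilon^2+C(1+\Xi^2)(m\varepsilon)^{-1/2},\qquad i=1,2.$$

The derivative of the parabola is affine and equals $g_i$ at $q_i$. Unless $g_1=g_2=0$, there is therefore $\alpha\in[0,1]$ with
$$X=\alpha q_1+(1-\alpha)q_2,\qquad \alpha g_1+(1-\alpha)g_2=0.$$
Also $G'(X)=\alpha G'(q_1)+(1-\alpha)G'(q_2)+O(\varepsilon^2)$. Hence $\mu|X-x^*|\le\mathcal E+C\varepsilon^2$.

If $g_1=g_2=0$, both midpoints lie within $\mathcal E/\mu$ of $x^*$. Since $|X-q_1|\le q_2-q_1$, we get $|X-x^*|\le3\mathcal E/\mu$.

Now (2) proves (a) for $X_k$. Minkowski's inequality and A.4 extend the bound to $\overline X_k$.

By (a), $\mathrm E|X_k-\overline X_{k-1}|=O(\varepsilon_k)$. By (1), $\mathrm Ec^{T_k}$ is bounded, and hence so is $\mathrm ET_k$. Steps 1–3 use $O(T_k)$ design points, each costing $m_k$ calls. Summing over iterations proves (b). □

The bound is smallest at $a=1/5$, where it is $O(m_k^{-2/5})$. This is faster than the cube-root rate of an exact global solution.

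The standard two-point argument shows that no method using $n$ replications can improve on $n^{-2/5}$ uniformly under our assumptions. Take Brownian noise and
$$G_0(x)=x^2/2,\qquad G_1(x)=G_0(x)+\tau^3\phi(x/\tau),\qquad\tau=n^{-1/5}.$$
Here $\phi$ is smooth and compactly supported, $|\phi''|\le1/2$, and $\phi(t)=\delta t$ near zero for some $\delta>0$. Both objectives satisfy A.1 with constants independent of $n$, and their minimizers differ by $\delta\tau^2$ for large $n$. By the Cameron–Martin formula, the Kullback–Leibler divergence between the laws of $n$ complete paths is $n\tau^5\int(\phi')^2/(2\sigma^2)$, a constant. Le Cam's inequality then forces a root mean squared error of order at least $n^{-2/5}$ on one of the two problems.

## 6 CONCLUDING REMARKS AND FUTURE RESEARCH

On rough sample paths, the tolerance of the bracketing procedure determines the scale on which it sees the objective. Under A.1–A.4, a tolerance proportional to $m_k^{-1/5}$ is rate-optimal. In the range $1/3<a<1$, every increase in $a$ makes the rate strictly worse. With Brownian noise, a sufficiently fine tolerance destroys consistency.

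The losses in Theorems 1 and 2 arise because the procedure also uses the tolerance as its first step. If a fine tolerance is required, the first step can be set to $\kappa m_k^{-1/3}$ instead. The proof of Lemma 1 then gives error $O(m_k^{-1/3})$ however long the bisection continues, because later brackets are nested.

Three questions remain open.

(i) Theorem 1 is proved only for Brownian noise. For jump responses with $m_k\varepsilon_k$ bounded, the Gaussian approximation on the first legs fails, and the criterion may depend on the slope of the path between jumps.

(ii) We have assumed geometric sample sizes. Theorem 2(b) suggests that $|\overline X_k-x^*|/s_k$ has a deterministic limit under polynomial growth, but Lemma 3 does not cover that case.

(iii) In several dimensions, a search may escape along some directions and stall along others. The resulting analogue of the escape fraction $\beta$ is unknown.
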